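\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{How many sequences does it take to hear\\ a change in population size?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Mossel, R\'acz and Ross bounded the number of loci needed to tell two population size histories apart when the exact coalescence time of one pair of individuals is seen at each locus. They asked what happens for larger samples and for sequence data. For their testing problem, with sizes and times in a bounded range, we determine the number of loci needed from sequence data up to a constant factor. The result is uniform in the sample size, the mutation rate, and the age, duration and magnitude of the change. For exact genealogies we determine the number of loci up to an absolute constant, for every sample size and every pair of histories.
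\end{abstract}

\section{Introduction}

Genetic data are routinely used to date bottlenecks and expansions of populations; see, e.g., \cite{LD}. A study of this kind can sequence more loci, more individuals or longer loci, and it is useful to know what each of these choices can achieve, whatever method is used afterwards.

Kim, Mossel, R\'acz and Ross \cite{KMRR} gave a lower bound on the number of loci needed to distinguish two histories that differ on one time interval. Their data are exact coalescence times of pairs. For the same problem, Johndrow and Palacios \cite{JP} computed the exact error rate for pairs, and for three individuals at one locus, again with exact times. The first two open problems of \cite{KMRR} ask for upper and lower bounds for trees on $n$ individuals and for sequence data.

Here we give matching upper and lower bounds for $n$ sequences per locus (Theorem~\ref{thm:main}) and for exact trees on $n$ individuals (Theorem~\ref{thm:trees}). The two answers can be of different orders. For example, $L$ exact trees date a jump in population size to within order $L^{-1}$, while $L$ loci of a fixed length date it only to within order $L^{-1/2}$, however many individuals are sequenced.

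\subsection{Inference from sequences using the coalescent}

We measure population size in units of a reference size $N_0$, and time in units of $N_0$ generations. A \emph{history} is a positive measurable function $N$ on $[0,\infty)$. We write
\[
\lambda=1/N,\qquad \Lambda(t)=\int_0^t\lambda(x)\,dx,
\]
and assume that $\Lambda(t)$ is finite and tends to infinity. The genealogy of $n\ge2$ individuals at a locus is Kingman's coalescent, in which each pair of lineages merges at rate $\lambda(t)$ at time $t$ in the past. Different loci are independent.

Sequences follow the infinite-sites model. Mutations fall on each lineage at a known rate $\theta>0$, which is proportional to the length of the locus, and each mutation creates a new segregating site. We observe the $n$ sequences. Our results hold whether or not the ancestral alleles are known.

Let $K(s)$ be the number of lineages at time $s$ when $N\equiv1$ and $K(0)=n$, and put
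\[
\mu_n(s)=\E K(s),\qquad r_n(s)=\E\binom{K(s)}2=-\mu_n'(s).
\]
Under a general history the number of lineages at time $t$ is $K_t=K(\Lambda(t))$.

\subsection{Overview of results and applications}

The testing problem of \cite{KMRR} is as follows. Two histories agree outside $I=[T,T+S)$, where $T\ge0$ and $S>0$, and
\begin{equation}\label{eq:problem}
H_1:\ N=a\text{ on }I,\qquad\qquad H_2:\ N=b\text{ on }I.
\end{equation}
We assume $a\ne b$. Give each hypothesis prior probability $1/2$, and write the Bayes error rate for $L$ loci as $(1-\cE)/2$. The main theorem of \cite{KMRR} says that, for exact pairwise coalescence times,
\begin{equation}\label{eq:KMRR}
\cE^2\le 2Le^{-\Lambda(T)}\Big(1-e^{-S\frac{a+b}{2ab}}\Big)\frac{(\sqrt a-\sqrt b)^2}{a+b}.
\end{equation}
Our main result is a two-sided bound for sequence data.

\begin{theorem}\label{thm:main}
Let $B\ge1$. In the problem \eqref{eq:problem}, suppose that both histories take values in $[1/B,B]$ and that $T+S\le B$. For $n\ge2$ and $\theta>0$, put $\tau=T+1/n$ and
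\[
\cI=(a-b)^2\,\theta\,\log\left(1+\frac{S^2}{\tau(\tau+S)\big(1+\theta S+\sqrt{\theta T}\big)}\right).
\]
If $n$ sequences are observed at each of $L$ independent loci, then
\begin{align}
\cE^2&\le CL\cI,\label{eq:lower}\\
1-\cE&\le\exp\big(-cL\min\{\cI,1\}\big),\label{eq:upper}
\end{align}
where $c,C>0$ depend only on $B$. In particular, the number of loci needed to identify the true history with probability $0.95$ is of order $1+1/\cI$.
\end{theorem}

No regularity of the history is assumed outside $I$. For exact trees we need no restriction on the histories, and the constants are explicit.

\begin{theorem}\label{thm:trees}
Consider any two histories, with rates $\lambda_1$ and $\lambda_2$. For $n\ge2$, put
\[
\cJ=\frac12\int_0^\infty\Big(\sqrt{\lambda_1(t)}-\sqrt{\lambda_2(t)}\Big)^2\,
r_n\Big(\frac{\Lambda_1(t)+\Lambda_2(t)}2\Big)\,dt.
\]
If $L$ independent coalescent trees on $n$ individuals are observed, then
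\[
1-e^{-L\cJ}\le\cE\le\sqrt{2L\cJ}.
\]
So for $\cJ>0$, the number of trees needed for success probability $0.95$ lies between $0.405/\cJ$ and $\lceil2.31/\cJ\rceil$.
\end{theorem}

In the problem \eqref{eq:problem} the integral equals
\[
\cJ=\frac{(\sqrt a-\sqrt b)^2}{a+b}\left[\mu_n\big(\Lambda(T)\big)-\mu_n\Big(\Lambda(T)+S\frac{a+b}{2ab}\Big)\right].
\]
Since $\mu_2(s)=1+e^{-s}$, the upper bound on $\cE$ for $n=2$ is exactly \eqref{eq:KMRR}.

From now on, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $B$. We use the notation
\[
\delta=|a-b|,\qquad \tau(t)=t+\frac1n,\qquad w(t)=\frac{1+\sqrt{\theta t}}\theta,\qquad R=\min\{S,1/\theta\},
\]
with $\tau=\tau(T)$ and $w=w(T)$. Informally, $1/\tau$ is the order of the number of lineages at time $T$, and $w$ is the accuracy with which mutations date a coalescence at that time. We have
\begin{equation}\label{eq:cases}
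\cI\asymp
\begin{cases}
\dfrac{\delta^2S^2}{\tau^2(S+w)},&S\le\tau,\\[2ex]
\delta^2\theta\log(1+R/\tau),&S>\tau.
\end{cases}
\end{equation}
Indeed, in the first case the fraction inside the logarithm in $\cI$ is at most $1$, and in the second case $\sqrt{\theta T}\le1+\theta S$. Under the assumptions of Theorem~\ref{thm:main}, Lemma~\ref{lem:lineages} below gives $\cJ\asymp\delta^2S/(\tau(\tau+S))$. Table~\ref{tab} compares the two kinds of data.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
\hline
Regime & Sequences & Exact trees\\
\hline
$S\le\tau$ and $S\le w$ & $\tau^2w/S^2$ & $\tau^2/S$\\
$w<S\le\tau$ & $\tau^2/S$ & $\tau^2/S$\\
$S>\tau$ and $\theta\tau\ge1$ & $\tau$ & $\tau$\\
$S>\tau$ and $\theta\tau<1$ & $1/\big(\theta\log(1+R/\tau)\big)$ & $\tau$\\
\hline
\end{tabular}
\caption{The number of loci needed is of order $1+\delta^{-2}\times(\text{entry})$.}
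\label{tab}
\end{table}

\noindent\textbf{Dating a jump.} Moving a jump between sizes $a$ and $b$ from time $T$ to time $T+S$ is an instance of \eqref{eq:problem}; this is how \cite{KMRR} treats the out-of-Africa bottleneck. For $S\le\tau$, the condition $L\cI\gtrsim1$ is equivalent to
\[
S\gtrsim\frac{\tau^2}{\delta^2L}+\frac\tau\delta\sqrt{\frac wL}.
\]
Bounds based on exact times see only the first term. For any fixed locus length, the second term dominates when $L$ is large.

\smallskip
\noindent\textbf{Adding individuals.} The sample size enters $\cI$ only through $T+1/n$. While $n\le1/(T+S)$, the information per locus grows like $n^2$. Increasing $n$ beyond $1/T$ gains only a constant factor.

For exact trees and deep history this factor can be identified. By \cite{Tavare},
\[
\mu_n(s)=\sum_{k=1}^n(2k-1)\frac{n(n-1)\cdots(n-k+1)}{n(n+1)\cdots(n+k-1)}\,e^{-\binom k2s}.
\]
Hence, as $\Lambda(T)\to\infty$, the ratio of $\cJ$ to its value for pairs tends to $3(n-1)/(n+1)$. These conclusions confirm the qualitative predictions in the first open problem of \cite{KMRR}.

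\subsection{Organization of the paper}

Section~\ref{sec:tests} describes two tests that together attain the bound of Theorem~\ref{thm:main}, and discusses related work. Section~\ref{sec:lower} proves Theorem~\ref{thm:trees} and then \eqref{eq:lower}. Section~\ref{sec:analysis} analyzes the tests and proves \eqref{eq:upper}. Section~\ref{sec:discussion} lists some remaining questions.

\section{Two simple tests}\label{sec:tests}

We compute one statistic $F$ at each locus, average it over the loci, and choose the hypothesis whose mean is closer to the average. The statistic depends on whether a branch of length $\tau$ carries many mutations. Let $\rho,\eta\in(0,1/2]$ be constants, and put $C_0=4/\rho^2$.

\begin{enumerate}
\item \emph{Pairwise differences, when $\theta\tau\ge C_0$.} Let $X_{ij}$ be the number of sites at which sequences $i$ and $j$ differ. Put
\[
\sigma=\rho\min\{S,\tau\}+w,\qquad
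f(x)=\Big(1-\frac{|x-2\theta T|}{8\theta\sigma}\Big)_+,\qquad
F=\binom n2^{-1}\sum_{i<j}f(X_{ij}).
\]
\item \emph{New haplotypes, when $\theta\tau<C_0$.} Let $A_j$ be the number of distinct sequences among the first $j$ individuals. Put
\[
m=\max\{2,\lfloor1/\tau\rfloor\},\qquad
m'=1+\Big\lfloor\frac\eta{\tau+S}\Big\rfloor,\qquad
F=A_m-A_{m'}.
\]
Note that $1\le m'\le m\le n$.
\end{enumerate}

\begin{proposition}\label{prop:tests}
There are $\rho$ and $\eta$, depending only on $B$, such that under the assumptions of Theorem~\ref{thm:main} we have $\E_1F\ne\E_2F$ and
\[
(\E_1F-\E_2F)^2\gtrsim\cI\,(\Var_1F+\Var_2F).
\]
Here the subscripts refer to $H_1$ and $H_2$.
\end{proposition}

By Chebyshev's inequality, the test errs with probability $\lesssim1/(L\cI)$. By \eqref{eq:lower}, a full likelihood method can save at most a constant factor in the number of loci.

\subsection{Related theoretical work}

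The closest works are \cite{KMRR} and \cite{JP}, and we follow \cite{KMRR} in working with the Hellinger distance. Johndrow and Palacios note that the number of cases in their exact calculation grows exponentially with $n$, and they treat larger samples by simulation.

For a population of constant size, the trade-off between loci, individuals and sites is classical \cite{FLml,PD,Fel}. Taking $T=0$ and $S=1$ gives $\cI\asymp\delta^2\theta\log(1+n/(1+\theta))$, which has the logarithmic growth in $n$ known from that setting. Counting haplotypes goes back to Ewens \cite{Ewens}, and we analyze the count through the lines-of-descent chain \cite{Tavare}.

Mossel and Roch \cite{MR} showed that detecting a branch of length $f$ in a species tree, from pairwise distances at loci of length $k$, takes order $1/(f^2\sqrt k)$ loci. The same loss of resolution appears in Table~\ref{tab}: when $T\asymp1$ and $1\le\theta\le S^{-2}$, the entry for sequences is of order $1/(S^2\sqrt\theta)$. Our first test is a relative of their quantile test. Their lower bound concerns two sequences per locus, whereas ours must control all $n$ sequences jointly, with constants independent of $n$.

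Other lower bounds concern different problems. Terhorst and Song \cite{TS} treat estimation from the site frequency spectrum, and Y.~Kim et al.\ \cite{KKMMR} treat several subpopulations. Finally, Liggett and Vandenberg-Rodes \cite{LV} proved that $K(s)$ is a sum of independent Bernoulli variables. We use their result, and Lemma~\ref{lem:negdep} gives a related inequality for the whole set of coalescence times.

\section{Proof of lower bounds}\label{sec:lower}

\subsection{Background on Hellinger distance and lineage counts}

For laws with densities $p_1$ and $p_2$, let $d_H^2=\frac12\int(\sqrt{p_1}-\sqrt{p_2})^2=1-\int\sqrt{p_1p_2}$. The total variation distance lies between $d_H^2$ and $\sqrt2\,d_H$, and $1-d_H^2$ is multiplicative over independent observations. Since $\cE$ is the total variation distance for $L$ loci,
\begin{equation}\label{eq:hell}
1-(1-d_H^2)^L\le\cE\le\sqrt{2Ld_H^2},
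\end{equation}
where $d_H$ is the distance for one locus.

Write $(k)_v=k(k-1)\cdots(k-v+1)$.

\begin{lemma}\label{lem:lineages}
For $v\ge1$ and $0\le s'\le s$,
\begin{gather}
\E(K(s))_v\le\mu_n(s')^v\,e^{-\binom v2(s-s')},\label{eq:fact}\\
\mu_n(s)\le1+\frac2{s+1/n},\qquad
\frac{e^{-s}}{4(s+1/n)^2}\le r_n(s)\le\frac{\mu_n(s)^2}2.\label{eq:mean}
\end{gather}
\end{lemma}

\begin{proof}
By \cite[Proposition 4.4]{LV}, the generating polynomial of $K(s)$ has only real zeros, so $K(s)$ is distributed as a sum of independent Bernoulli variables. Hence $\E(K(s))_v\le\mu_n(s)^v$. The generator of $K$ maps $(k)_v$ to $-\frac v2(k-1)(k)_v\le-\binom v2(k)_v$. These two facts give \eqref{eq:fact} and the upper bound on $r_n$.

With Jensen's inequality we now have $\mu_n(\mu_n-1)/2\le-\mu_n'\le\mu_n^2/2$. Integrating gives
\[
\frac1{1/n+s/2}\le\mu_n(s)\le1+\frac1{1/(n-1)+s/2}.
\]
If $\mu_n(s)\ge2$, then $r_n(s)\ge\mu_n(s)^2/4$. Otherwise $r_n(s)\ge\p(K(s)\ge2)\ge e^{-s}\ge e^{-s}\mu_n(s)^2/4$. This proves \eqref{eq:mean}.
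\end{proof}

\subsection{Exact trees: proof of Theorem~\ref{thm:trees}}

The main step compares the coalescence times with a Poisson process of the same intensity.

\begin{lemma}\label{lem:negdep}
Let $s_1,\dots,s_{n-1}$ be the jump times of $K$. For measurable $q:[0,\infty)\to[0,1]$,
\[
1-\int_0^\infty q\,r_n\le\E\prod_j(1-q(s_j))\le\exp\Big(-\int_0^\infty q\,r_n\Big).
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\prod_j(1-q(s_j))\ge1-\sum_jq(s_j)$.

For the second, let $p_k(s)=\p(K(s)=k)$. For $s>0$ put $u_k=\binom{k+1}2p_{k+1}/p_k$, so that $u_n=0$. The forward equation reads $p_k'/p_k=u_k-\binom k2$, and hence
\[
u_k'=u_k(u_{k+1}-u_k-k),\qquad 1\le k<n.
\]
We claim that $u_1>u_2>\dots>u_n$ on $(0,\infty)$. As $s\downarrow0$ we have $p_k(s)\sim\frac{s^{n-k}}{(n-k)!}\prod_{j=k+1}^n\binom j2$. So $su_k(s)\to n-k$, and the claim holds for small $s$. At a first time of failure we would have $u_k=u_{k+1}\ge u_{k+2}$ for some $k\le n-2$. At that time
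\[
(u_k-u_{k+1})'=u_k(1+u_{k+1}-u_{k+2})>0,
\]
which is impossible for a function reaching zero from above. This proves the claim.

Fix $s$, and run $K$ in reverse from time $s$ to time $0$. The reversed process is a Markov birth chain that jumps from $k$ to $k+1$ at rate $u_k(x)$ at time $x$. Couple two copies, started from $k$ and $k+1$, as follows. In states $(j,j+1)$, both jump at rate $u_{j+1}$, and the lower one jumps alone at rate $u_j-u_{j+1}$. Once they meet, they move together. Every jump time of the upper copy is then a jump time of the lower copy.

Put $\Pi_s=\prod_{s_j\le s}(1-q(s_j))$. The coupling shows that $\E[\Pi_s\mid K(s)=k]$ is nondecreasing in $k$. Two nondecreasing functions of $K(s)$ are nonnegatively correlated, so for almost every $s$,
\[
\frac d{ds}\E\Pi_s=-q(s)\,\E\Big[\binom{K(s)}2\Pi_s\Big]\le-q(s)r_n(s)\,\E\Pi_s.
\]
Now integrate and let $s\to\infty$.
\end{proof}

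\begin{proof}[Proof of Theorem~\ref{thm:trees}]
The coalescence times $t_1<\dots<t_{n-1}$ are sufficient for the history, and their density is
\begin{equation}\label{eq:density}
p_\lambda=\prod_{j=1}^{n-1}\binom{n-j+1}2\lambda(t_j)\;\exp\Big(-\int_0^\infty\binom{K_t}2\lambda(t)\,dt\Big).
\end{equation}
Put $\bar\lambda=(\lambda_1+\lambda_2)/2$ and $q=(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2/(2\bar\lambda)$. Then
\[
\sqrt{p_{\lambda_1}p_{\lambda_2}}=p_{\bar\lambda}\prod_j(1-q(t_j)).
\]
Integrate, make the time change $s=(\Lambda_1(t)+\Lambda_2(t))/2$, and apply Lemma~\ref{lem:negdep}. This gives $1-\cJ\le1-d_H^2\le e^{-\cJ}$, and \eqref{eq:hell} completes the proof.
\end{proof}

\subsection{The information in sequence data}

We prove \eqref{eq:lower} for a richer observation $\cD$: the rooted labelled topology of the tree, together with the number of mutations on each branch. The sequences can be generated from $\cD$ without knowing the history. The same is true under the Jukes--Cantor model with total substitution rate $\theta$, so \eqref{eq:lower} also holds for that model.

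Fix a rate $\lambda$ with values in $[1/B,B]$. A \emph{perturbation} is a bounded measurable function $g$ with compact support. By \eqref{eq:density}, the score of the tree in the family $\lambda+\eps g$ at $\eps=0$ is
\begin{equation}\label{eq:score}
Z(g)=\sum_j\frac{g(t_j)}{\lambda(t_j)}-\int g(t)\binom{K_t}2dt.
\end{equation}
The score of $\cD$ is $\E[Z(g)\mid\cD]$, so the Fisher information of $\cD$ is
\[
\|g\|_*^2:=\E\big[\E[Z(g)\mid\cD]^2\big].
\]
Since $Z$ is linear, $\|\cdot\|_*$ is a seminorm. Since $Z(g)$ is a compensated sum over the mergers,
\begin{equation}\label{eq:exact}
\|g\|_*^2\le\E Z(g)^2=\int\frac{g(t)^2}{\lambda(t)}\,r_n(\Lambda(t))\,dt.
\end{equation}
In particular, \eqref{eq:mean} gives, for $0\le t<t'\le B$,
\begin{equation}\label{eq:exact2}
\|\one_{[t,t')}\|_*^2\lesssim\int_t^{t'}\frac{dx}{\tau(x)^2}\le\min\Big\{\frac{t'-t}{\tau(t)^2},\frac1{\tau(t)}\Big\}.
\end{equation}

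This bound ignores the fact that the times are hidden. To use that fact, we first consider perturbations of integral zero in a short window. There the genealogy splits into small independent pieces. Put $\kappa=1/(1000B^8)$ and $\bar\tau(t)=\min\{\tau(t),1\}$.

\begin{lemma}\label{lem:window}
Let $t\ge0$ and $\ell=\kappa\bar\tau(t)$. If $g$ is supported in $[t,t+3\ell]$ and $\int g=0$, then
\[
\|g\|_*^2\lesssim\frac{e^{-t/(8B)}}{\bar\tau(t)^2\,w(t\wedge1)}\,\|g\|_1^2.
\]
\end{lemma}

\begin{proof}
Let $\alpha=(t-\ell)_+$, $W=[\alpha,t+4\ell]$ and $z=\int_W\lambda$. Then $4\ell\le|W|\le5\ell$ and $4\ell/B\le z\le5B\ell$.

\smallskip
\emph{Step 1: independent components.} We construct the process on $W$ from Poisson clocks in the usual way. Label the lineages at time $\alpha$ by $1,\dots,K_\alpha$, and declare all labels alive. Give each pair of labels a Poisson process of \emph{rings} of intensity $\lambda+\eps g$ on $W$. Give each label a Poisson process of mutations of rate $\theta$ on $W$. When a pair $i<j$ rings and both labels are alive, their lineages merge and label $j$ dies. All other rings, and all mutations on dead labels, have no effect.

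Let $\Gamma$ be the multigraph on the labels with one edge for every ring, effective or not. Since $\int_Wg=0$, the law of $\Gamma$ does not depend on $\eps$. Number parallel edges at random. Given $\Gamma$, the ring times are then independent, with density $(\lambda+\eps g)/z$.

Consider a component of $\Gamma$ with $v\ge2$ vertices and $h\ge v-1$ edges. The number $q$ of mutations on its labels is Poisson with mean $v\theta|W|$. Number these mutations at random, so that their times are independent and uniform on $W$. Define the \emph{record} of the component to be $q$ together with the time order of its $q+h$ mutations and rings.

The observation $\cD$ can be generated from $\Gamma$ and the records without knowing $\eps$. To do so, assign each recorded mutation a uniform label in its component, and give each isolated vertex a Poisson number of mutations. This determines the topology inside $W$ and the mutation counts on its branches. The evolution before and after $W$ does not involve $\eps$.

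Given $\Gamma$, the records are independent. By monotonicity and additivity of Fisher information, $\|g\|_*^2$ is at most the expected sum, over the components, of the Fisher information of the record.

\smallskip
\emph{Step 2: one component.} The law of $q$ does not depend on $\eps$, so we may condition on it. If $q=0$, the order is uniform for every $\eps$ and carries no information.

Let $q\ge1$ and $M=q+h$. Let $p(y)$ be the probability of the order $y$ at $\eps=0$. Let $p_{j,x}(y)$ be this probability given that ring $j$ occurs at time $x$. The derivative of the probability of $y$ at $\eps=0$ is
\begin{equation}\label{eq:pdot}
\dot p(y)=\frac1z\sum_{j=1}^h\int g(x)p_{j,x}(y)\,dx.
\end{equation}
The density $\lambda/z$ is within a factor $B^2$ of the uniform density on $W$. Put $\xi=(x-\alpha)/|W|$, and let $\beta$ be the binomial mass function with parameters $M-1$ and $\xi$. If $i$ items precede ring $j$ in the order $y$, then comparison with $M$ uniform points gives
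\[
p(y)\ge\frac{B^{-2h}}{M!},\qquad p_{j,x}(y)\le\frac{B^{2h}\beta(i)}{(M-1)!}.
\]
Each value of $i$ occurs for $(M-1)!$ orders. Using the standard bound on the largest binomial probability, we get
\[
\sum_y\frac{p_{j,x}(y)^2}{p(y)}\le B^{6h}M\sum_i\beta(i)^2\le B^{6h}M\max_i\beta(i)
\lesssim\frac{B^{6h}M}{\sqrt{1+(M-1)\xi(1-\xi)}}.
\]

For $x$ in the support of $g$ we have $x-\alpha\ge t\wedge\ell\ge\kappa(t\wedge1)$ and $1-\xi\ge1/5$. Hence $\xi(1-\xi)\ge\gamma:=\kappa(t\wedge1)/(5|W|)$. Also $M-1\ge q$ and $M\le2hq$. Minkowski's inequality applied to \eqref{eq:pdot} now gives
\[
\sum_y\frac{\dot p(y)^2}{p(y)}\lesssim\frac{\|g\|_1^2}{z^2}\,h^3B^{6h}\frac q{\sqrt{1+\gamma q}},
\]
and this also holds for $q=0$. The last fraction is concave in $q$, so its mean is at most
\[
\frac{v\theta|W|}{\sqrt{1+\gamma\theta|W|}}\lesssim\frac{v\ell}{w(t\wedge1)}.
\]
Put $A=2B^6$. Since $vh^3\lesssim2^h$, we conclude that
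\begin{equation}\label{eq:components}
\|g\|_*^2\lesssim\frac{\|g\|_1^2}{\ell\,w(t\wedge1)}\;\E\sum_{\text{components with }h\ge1}A^h.
\end{equation}

\smallskip
\emph{Step 3: summing over components.} If $P$ is Poisson with mean $z$, then $\E A^P\le e^{Az}$ and $\E[A^P;P\ge1]\le Aze^{Az}$. A component on $v$ given vertices contains one of $v^{v-2}$ spanning trees. So the expectation in \eqref{eq:components} is at most
\begin{equation}\label{eq:cayley}
\sum_{v=2}^n\frac{v^{v-2}}{v!}(Az)^{v-1}e^{Az\binom v2}\,\E(K_\alpha)_v.
\end{equation}
We claim that, for $2\le v\le n$,
\begin{equation}\label{eq:claim}
e^{Az\binom v2}\,\E(K_\alpha)_v\le\Big(\frac{17B}{\bar\tau(t)}\Big)^ve^{-t/(8B)}.
\end{equation}

If $t\le1/n$, then $K_\alpha\le n\le2/\bar\tau(t)$ and $Az\binom v2\le5AB\kappa v\le v$, which gives \eqref{eq:claim}.

If $t>1/n$, then $\ell\le2\kappa t$. Hence $\Lambda(\alpha)\ge t/(2B)$ and $Az\le10AB\kappa t\le t/(8B)$. Apply \eqref{eq:fact} with $s=\Lambda(\alpha)$ and $s'=t/(4B)$. Since $\mu_n(s')\le1+8B/t\le17B/\bar\tau(t)$, we again get \eqref{eq:claim}.

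Finally, $v^{v-2}/v!\le e^v$ and $85eAB^2\kappa\le1/2$. Thus \eqref{eq:cayley} is at most
\[
\frac{17eB}{\bar\tau(t)}\,e^{-t/(8B)}\sum_{v\ge2}(85eAB^2\kappa)^{v-1}\lesssim\frac{e^{-t/(8B)}}{\bar\tau(t)}.
\]
Substituting in \eqref{eq:components} proves the lemma.
\end{proof}

We remove the condition $\int g=0$ by moving the mass of $g$ into the distant past, one window at a time.

\begin{lemma}\label{lem:L1}
If $t\le B$ and $g$ is a perturbation supported in $[t,\infty)$, then
\[
\|g\|_*^2\lesssim\frac{\|g\|_1^2}{\tau(t)^2\,w(t)}.
\]
\end{lemma}

\begin{proof}
Put $x_0=t$, $\ell_j=\kappa\bar\tau(x_j)$ and $x_{j+1}=x_j+\ell_j$. Let $e_j=\ell_j^{-1}\one_{[x_j,x_{j+1})}$ and
\[
\eps_j=\frac{e^{-x_j/(16B)}}{\bar\tau(x_j)\sqrt{w(t\wedge1)}}.
\]
We have $\ell_{j+1}\le2\ell_j$, and the function $w(\cdot)$ is increasing. So Lemma~\ref{lem:window} gives $\|e_j-e_{j+1}\|_*\lesssim\eps_j$.

The numbers $\tau(x_j)$ grow by a factor $1+\kappa$ at each step until they reach $1$. After that, $x_j$ grows by $\kappa$ at each step. Therefore
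\[
\Sigma:=\sum_{j\ge0}\eps_j\lesssim\frac1{\bar\tau(t)\sqrt{w(t\wedge1)}}\lesssim\frac1{\tau(t)\sqrt{w(t)}}.
\]
By \eqref{eq:exact}, $\|e_j\|_*\to0$ as $j\to\infty$. Telescoping gives $\|e_j\|_*\lesssim\Sigma$ for all $j$.

Let $g_j=g\one_{[x_j,x_{j+1})}$. Lemma~\ref{lem:window} applies to $g_j-(\int g_j)e_j$, so $\|g_j\|_*\lesssim\|g_j\|_1\Sigma$. Summing over $j$ completes the proof.
\end{proof}

The last ingredient trades a change in the coalescence rate for a change in the mutation rate.

\begin{lemma}\label{lem:timechange}
Suppose that $T+R\le B$ and that $\lambda$ is constant on $[T,T+R)$. Let $g_0=\one_{[T,T+R/2)}-\one_{[T+R/2,T+R)}$. Then $\|g_0\|_*^2\lesssim\theta\log(1+R/\tau)$.
\end{lemma}

\begin{proof}
Let $\lambda_0$ be the constant value, and put $\Phi(t)=t+(\eps/\lambda_0)\int_0^tg_0$. For small $\eps$, this is an increasing map of $[T,T+R]$ onto itself, and it is the identity elsewhere.

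Consider the model with coalescence rate $\lambda+\eps g_0$ and mutation rate $\theta(1+\eps g_0/\lambda_0)$. Its cumulative rates are $\Lambda\circ\Phi$ and $\theta\Phi$, so it is a time change of the model with $\eps=0$. The observation $\cD$ contains no times, so its law does not depend on $\eps$.

The score of the tree and its mutations in this family is $Z(g_0)+Z'$, where $Z'$ is the compensated sum of $g_0/\lambda_0$ over the mutations. Hence $\E[Z(g_0)+Z'\mid\cD]=0$, and
\[
\|g_0\|_*^2\le\E(Z')^2\le B^2\theta\int_T^{T+R}\mu_n(\Lambda(t))\,dt\lesssim\theta\int_T^{T+R}\frac{dt}{\tau(t)}=\theta\log(1+R/\tau).\qedhere
\]
\end{proof}

\subsection{Proof of the bound \eqref{eq:lower}}

Let $\lambda_1$ and $\lambda_2$ be the rates under $H_1$ and $H_2$, and interpolate between them by
\begin{equation}\label{eq:path}
\lambda^u=\lambda_1+u\,(1/b-1/a)\one_I,\qquad0\le u\le1.
\end{equation}
Each $\lambda^u$ takes values in $[1/B,B]$ and is constant on $I$. Also $|1/b-1/a|\asymp\delta$.

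Let $p_u$ be the mass function of $\cD$ under $\lambda^u$. The $\ell^2$ norm of $\partial_u\sqrt{p_u}$ is $\frac12|1/b-1/a|\,\|\one_I\|_*$, with the seminorm computed at $\lambda^u$. Integrating over $u$ gives
\[
d_H^2\lesssim\delta^2\sup_u\|\one_I\|_*^2.
\]
We bound the seminorm in three cases.

If $S\le\tau$, then \eqref{eq:exact2} and Lemma~\ref{lem:L1} give
\[
\|\one_I\|_*^2\lesssim\min\Big\{\frac S{\tau^2},\frac{S^2}{\tau^2w}\Big\}\lesssim\frac{S^2}{\tau^2(S+w)}.
\]

If $S>\tau$ and $\theta\tau\ge1$, then $R=1/\theta\le\tau$. By \eqref{eq:exact2}, $\|\one_I\|_*^2\lesssim1/\tau\asymp\theta\log(1+R/\tau)$.

If $S>\tau$ and $\theta\tau<1$, then $R>\tau$. Write
\[
\one_I=g_0+2\cdot\one_{[T+R/2,T+R)}+\one_{[T+R,T+S)}.
\]
Lemma~\ref{lem:timechange} bounds the first term. The second has squared seminorm $\lesssim\theta$, by Lemma~\ref{lem:L1} and $w(\cdot)\ge1/\theta$. The third vanishes unless $R=1/\theta$, and then its squared seminorm is $\lesssim1/R=\theta$ by \eqref{eq:exact2}. Since $\log(1+R/\tau)\ge\log2$, we again have $\|\one_I\|_*^2\lesssim\theta\log(1+R/\tau)$.

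In every case \eqref{eq:cases} gives $d_H^2\lesssim\cI$, and \eqref{eq:lower} follows from \eqref{eq:hell}.\qed

\section{Analysis of the tests}\label{sec:analysis}

We work under $\lambda=\lambda^u$ from \eqref{eq:path}, and all estimates are uniform in $u$. Note that $\Lambda(t)\le B^2$ on $I$.

We use the following standard facts. Let $U$ be a bounded function of the tree and its mutations, and reveal these backwards in time. The Doob martingale of $U$ equals $\E U$ plus the compensated sum of its jumps. A compensated sum of jumps has second moment equal to the expected sum of the squared jumps. Finally, by \eqref{eq:score}, the derivative of $\E U$ in the direction $g$ is
\begin{equation}\label{eq:derivative}
\E[UZ(g)]=\E\sum_j\frac{g(t_j)}{\lambda(t_j)}\times(\text{jump of the Doob martingale at the merger time }t_j).
\end{equation}

\subsection{Pairwise differences}

Suppose that $\theta\tau\ge C_0=4/\rho^2$. Then $w\le\tau(C_0^{-1}+C_0^{-1/2})\le\rho\tau$. Together with $\sigma\ge w$, this gives
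\begin{equation}\label{eq:sigma}
\sigma\le2\rho\tau,\qquad\theta\sigma\ge1,\qquad T+\sigma\le2\theta\sigma^2.
\end{equation}
Given the tree, $X_{ij}$ is Poisson with mean $2\theta t_{ij}$, where $t_{ij}$ is the coalescence time of $i$ and $j$. Put $G(t)=\E f(\Poi(2\theta t))$. For $t\in[T,T+\sigma]$,
\[
\E|\Poi(2\theta t)-2\theta T|\le2\theta\sigma+\sqrt{2\theta(T+\sigma)}\le4\theta\sigma,
\]
so $G\ge1/2$ on this interval.

Let $\cW$ be the set of integers $x\ge0$ with $|x-2\theta T|\le8\theta\sigma+1$. It has at most $19\theta\sigma$ elements, and both $f(x)$ and $f(x+1)$ vanish for $x\notin\cW$. Put $Q(t)=\p(\Poi(2\theta t)\in\cW)$, so that $G\le Q$.

As a function of $t$, $2\theta\,\p(\Poi(2\theta t)=x)$ is the gamma density with shape $x+1$ and rate $2\theta$. Its $j$th moment is $(x+1)\cdots(x+j)/(2\theta)^j$. Its mean distance from $T$ is at most $(|x+1-2\theta T|+\sqrt{x+1})/(2\theta)$. Summing over $x\in\cW$ and using \eqref{eq:sigma}, we obtain an absolute constant $C_1$ such that
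\begin{equation}\label{eq:Q}
\int_0^\infty t^jQ(t)\,dt\le C_1\sigma(T+\sigma)^j\quad(0\le j\le3),\qquad
\int_0^\infty|t-T|\,Q(t)\,dt\le C_1\sigma^2.
\end{equation}

\emph{The mean.} Let $\bar F=\binom n2^{-1}\sum_{i<j}G(t_{ij})$ be the conditional mean of $F$ given the tree. Put
\[
\psi(t)=\E[G(t_{12})\mid t_{12}>t]\le\min\Big\{1,\ B\int_t^\infty Q\Big\}.
\]
The Doob martingale of $\bar F$ is the average over pairs of $G(t_{ij})\one_{\{t_{ij}\le t\}}+\psi(t)\one_{\{t_{ij}>t\}}$. When lineages with $k$ and $k'$ sampled descendants merge at time $t$, it jumps by $\omega\,(G(t)-\psi(t))$, where $\omega=kk'/\binom n2$.

The sum of $\omega$ over all pairs of lineages at time $t$ has mean $\p(t_{12}>t)=e^{-\Lambda(t)}$. So \eqref{eq:derivative} gives
\[
\frac d{du}\E F=\Big(\frac1b-\frac1a\Big)\int_Ie^{-\Lambda(t)}(G(t)-\psi(t))\,dt.
\]
By \eqref{eq:Q}, $\int_I\psi\le BC_1\sigma\min\{S,\sigma\}$. The integral in the last display is therefore at least
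\[
\min\{S,\sigma\}\Big(\tfrac12e^{-B^2}-BC_1\sigma\Big).
\]
Since $\sigma\le2\rho(B+1)$, we can fix $\rho=\rho(B)$ so that the bracket is at least $e^{-B^2}/4$. Integrating over $u$ gives
\begin{equation}\label{eq:gap1}
|\E_1F-\E_2F|\gtrsim\delta\min\{S,\tau\}.
\end{equation}

\emph{The variance due to the tree.} For a pair of lineages as above, put $\zeta=(k+k')/n$. Then $\omega\le4kk'/n^2\le\zeta^2$. Let $\nu(t)$ be the expected sum of $\omega\zeta^2$ over all pairs of lineages at time $t$. If these lineages have $k_1,k_2,\dots$ descendants, then
\[
\nu(t)\le8\,\E\sum_i(k_i/n)^3\le8\Big(\frac1{n^2}+\frac{3\Lambda(t)}n+\frac{3\Lambda(t)^2}2\Big)\lesssim\tau(t)^2.
\]
The middle step holds because $\E\sum_i(k_i/n)^3$ is the probability that three individuals drawn with replacement share an ancestor by time $t$.

Since $(G-\psi)^2\le G+\psi$, the jump formula and \eqref{eq:Q} give
\[
\Var\bar F\le\int(G-\psi)^2\lambda\,\nu\,dt\lesssim\int(1+t)\,\tau(t)^2Q(t)\,dt\lesssim\sigma\tau^2.
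\]

\emph{The variance due to mutations.} For independent Poisson variables $Y_e$ with means $y_e$ and a bounded function $\varphi$, the Poisson Poincar\'e inequality \cite[Chapter 18]{LP} states that
\[
\Var\varphi(Y)\le\sum_ey_e\,\E\big(\varphi(Y+\one_e)-\varphi(Y)\big)^2.
\]
We apply it, given the tree, to the mutation counts on the branches.

Identify each pair $P$ of individuals with the path joining them. An extra mutation changes $f(X_P)$ only if it lies on $P$ and $X_P\in\cW$, and then by at most $1/(8\theta\sigma)$. Hence
\[
\E\Var(F\mid\text{tree})\le\frac\theta{(8\theta\sigma)^2}\binom n2^{-2}\E\sum_{P,P'}\operatorname{length}(P\cap P')\,\one_{\{X_P\in\cW,\ X_{P'}\in\cW\}}.
\]
At the cost of a factor $2$, restrict the sum to $t_{P'}\le t_P$. Then drop the condition on $X_{P'}$. If the two paths share a branch, both individuals of $P'$ descend from the top node of $P$. Such pairs $P'$ form a fraction at most $\zeta^2$ of all pairs, where $\zeta$ refers to the merger at that node. The shared length is at most $2t_P$. Therefore, by \eqref{eq:Q} and \eqref{eq:sigma},
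\[
\E\Var(F\mid\text{tree})\lesssim\frac1{\theta\sigma^2}\int t\,Q(t)\nu(t)\,dt\lesssim\frac{T+\sigma}{\theta\sigma^2}\,\sigma\tau^2\lesssim\sigma\tau^2.
\]

Thus $\Var F\lesssim\sigma\tau^2$, and \eqref{eq:gap1} yields
\[
\frac{(\E_1F-\E_2F)^2}{\Var_1F+\Var_2F}\gtrsim\frac{\delta^2\min\{S,\tau\}^2}{\tau^2(\min\{S,\tau\}+w)}.
\]
If $S\le\tau$, the right side is of order $\cI$ by \eqref{eq:cases}. If $S>\tau$, it is of order $\delta^2/\tau$, while $\cI\lesssim\delta^2\theta R/\tau\le\delta^2/\tau$. This proves Proposition~\ref{prop:tests} when $\theta\tau\ge C_0$.

\subsection{New haplotypes}

Now suppose that $\theta\tau<C_0$, with $C_0$ as just fixed. Put $\cL=\log(1+R/\tau)$.

Call a lineage \emph{$j$-active} if a mutation-free path joins it to one of the first $j$ individuals. Let $Y^j_t$ be the number of $j$-active lineages at time $t$. This is a death chain. It moves from $k$ to $k-1$ by merger at rate $\binom k2\lambda(t)$, and by mutation at rate $k\theta$. Let $D^j_t$ count the mutation transitions from states $k\ge2$ up to time $t$. Each of these separates off one class of identical sequences, so $A_j=1+D^j_\infty$.

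Let $V(t,k)$ be the expected number of distinct sequences in a sample of size $k$ under the rate $\lambda(t+\cdot)$. For $k\ge2$, let $\pi(t,k)=V(t,k)-V(t,k-1)$. This is the probability that the $k$th sequence differs from all earlier ones. We have
\begin{equation}\label{eq:pi}
\pi(t,k)\asymp\frac\theta{\theta+k}.
\end{equation}
For the lower bound, the $k$th lineage mutates before its first merger with probability at least $\theta/(\theta+Bk)$. For the upper bound, an external branch in a sample of size $k$ has mean length $2/k$ when $N\equiv1$ \cite{FLtest}, and hence at most $2B/k$ here. If the $k$th sequence is new, there is a mutation on the path to a nearest other individual. That path is twice as long as the external branch, so $\pi(t,k)\le\min\{1,4B\theta/k\}$.

The Doob martingale of $A_j$ is $D^j_t+V(t,\max\{Y^j_t,1\})$. At a transition from a state $k\ge2$, it jumps by $-\pi(t,k)$ for a merger and by $1-\pi(t,k)$ for a mutation. It has no other jumps.

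\smallskip
\emph{The mean.} By \eqref{eq:derivative} and \eqref{eq:pi},
\[
\frac d{du}\E A_j=-\Big(\frac1b-\frac1a\Big)\int_I\varphi_j(t)\,dt,\qquad
\varphi_j(t)=\E\Big[\binom{Y^j_t}2\pi(t,Y^j_t)\Big]\asymp\theta\,\E\frac{(Y^j_t)_2}{\theta+Y^j_t},
\]
where states below $2$ contribute zero. In particular, $0\le\varphi_j\lesssim\theta(j-1)$.

For a lower bound on $\varphi_m$, let $t\in[T,T+R]$ and $Y=Y^m_t$. Since $1/n\le1/m\le2\tau$, we have $\Lambda(t)+1/m\asymp\tau(t)$. Also $\theta\tau(t)\le C_0+1$. Below each time-$t$ ancestor of the first $m$ individuals, choose one of those individuals. The resulting paths are disjoint, and each is mutation-free with probability $e^{-\theta t}$. So Lemma~\ref{lem:lineages} gives
\[
\E(Y)_2\ge2e^{-2\theta t}r_m(\Lambda(t))\gtrsim\tau(t)^{-2}.
\]
Since $Y$ is at most the number of these ancestors, the same lemma gives
\[
\E[(Y)_2(\theta+Y)]=(\theta+2)\E(Y)_2+\E(Y)_3\lesssim\tau(t)^{-3}.
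\]
By the Cauchy--Schwarz inequality,
\[
\varphi_m(t)\gtrsim\theta\,\frac{(\E(Y)_2)^2}{\E[(Y)_2(\theta+Y)]}\gtrsim\frac\theta{\tau(t)}.
\]
It follows that
\[
\int_I\varphi_m\gtrsim\theta\cL,\qquad\int_I\varphi_{m'}\lesssim\theta\eta\,\frac S{\tau+S},
\]
with constants that do not depend on $\eta$.

Now $S/(\tau+S)\lesssim\cL$. If $R=S$, this is the inequality $x/(1+x)\le\log(1+x)$. If $R=1/\theta$, it holds because $\cL\ge\log(1+1/C_0)$. So we can fix $\eta=\eta(B)$ such that $\int_I\varphi_{m'}\le\frac12\int_I\varphi_m$. Integrating over $u$ gives
\begin{equation}\label{eq:gap2}
|\E_1F-\E_2F|\gtrsim\delta\theta\cL.
\end{equation}

\emph{The variance.} Write $A_j-\E A_j=\widetilde D^j-\widetilde M^j$. Here $\widetilde D^j$ is the compensated version of $D^j_\infty$, and $\widetilde M^j$ is the compensated sum of $\pi(t,k)$ over all transitions from states $k\ge2$. Each state is left at most once, so
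\[
\E(\widetilde M^j)^2\lesssim\sum_{k\ge2}\frac{\theta^2}{(\theta+k)^2}\le\theta.
\]
Every $m'$-active lineage is $m$-active, so every jump of $D^{m'}$ is a jump of $D^m$. Thus $D^m-D^{m'}$ is a counting process with final value $F$, and $\E(\widetilde D^m-\widetilde D^{m'})^2=\E F$. Hence $\Var F\lesssim\theta+\E F$.

We have $\theta+m\lesssim1/\tau$ and $\theta+m'\ge\eta/(\tau+R)$. So, by \eqref{eq:pi},
\[
\E F=\sum_{k=m'+1}^m\pi(0,k)\lesssim\theta\log\frac{\theta+m}{\theta+m'}\lesssim\theta(1+\cL).
\]
Together with \eqref{eq:gap2}, this gives
\[
\frac{(\E_1F-\E_2F)^2}{\Var_1F+\Var_2F}\gtrsim\frac{\delta^2\theta\cL^2}{1+\cL}.
\]
If $S\le\tau$, then $\theta S<C_0$, so $\cL\asymp S/\tau$. The right side is then of order $\delta^2\theta S^2/\tau^2$, which is $\gtrsim\cI$ because $w\ge1/\theta$. If $S>\tau$, then $\cL\gtrsim1$, and the right side is of order $\delta^2\theta\cL\asymp\cI$. This completes the proof of Proposition~\ref{prop:tests}.

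\subsection{Proof of the bound \eqref{eq:upper}}

Let $p_1$ and $p_2$ be the densities of the sequence data at one locus. Put $\Delta=\E_1F-\E_2F$ and $F_0=F-(\E_1F+\E_2F)/2$. By the Cauchy--Schwarz inequality,
\[
\Delta^2=\Big(\int F_0(p_1-p_2)\Big)^2\le2d_H^2\int F_0^2(\sqrt{p_1}+\sqrt{p_2})^2
\le d_H^2\big(4\Var_1F+4\Var_2F+2\Delta^2\big).
\]
Proposition~\ref{prop:tests} now gives $d_H^2\gtrsim\min\{\cI,1\}$, and \eqref{eq:upper} follows from \eqref{eq:hell}. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Discussion}\label{sec:discussion}

Sequence data can fall short of exact genealogies in two ways. An event shorter than $w$ is blurred by the error in dating coalescences, which costs a factor of order $w/S$ in the number of loci when $S\le\tau$. And when $\theta\tau$ is small, most branches present at time $T$ carry no mutation, so the information is limited by the mutation rate. Outside these two regimes, sequences are as informative as exact trees up to a constant factor.

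\subsection{Open problems}

\noindent\textbf{Deep history and constants.} The constants in Theorem~\ref{thm:main} depend on $B$, and the values given by our proofs are too crude for numerical use. Theorem~\ref{thm:trees} gives an explicit lower bound on the number of loci at every depth, and this bound applies to sequences too. What is the sharp order for sequences as $T\to\infty$?

\smallskip
\noindent\textbf{General pairs of histories.} Lemma~\ref{lem:L1} bounds the information in sequences for an arbitrary perturbation, but it takes no account of cancellation when the perturbation oscillates. Is there a two-sided formula for sequence data that is as general as Theorem~\ref{thm:trees}?

\end{document}
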